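# Up to Renorming, Every Infinite Dimensional Banach Space Carries a Locally Bounded Maximal ε-Monotone Operator with Discrete Domain

Claude

*Autonomous unpublished manuscript*

Every infinite dimensional Banach space has an equivalent norm for which, given $\varepsilon>0$, some maximal $\varepsilon$-monotone operator is bounded on bounded sets and has an infinite, closed, discrete domain. Thus the convexity assumption cannot be removed from the Libor Veselý theorem of Alizadeh, Hadjisavvas and Roohi (J. Convex Analysis 19 (2012) 49–61), even on a space isomorphic to a Hilbert space. On a Hilbert space such a norm exists with any distortion above $\sqrt2$, and with no distortion below $\sqrt2$.

*Keywords:* Premonotone operator, maximal σ-monotone operator, locally bounded operator, renorming

*2020 Mathematics Subject Classification:* 47H05, 47H04, 46B03

## 1. Introduction

The domain of a maximal monotone operator is closely tied to its local boundedness. Rockafellar showed that the operator is locally bounded at interior points of its domain [13] and that, in a reflexive space, the closure of the domain is convex [14]. By the Libor Veselý theorem [12, Theorem 1.14], when this closure is convex, none of its other points is a point of local boundedness. In particular, an everywhere locally bounded maximal monotone operator on a reflexive space is everywhere defined. How much of this picture survives if monotonicity is only required up to a small error?

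Iusem, Kassay and Sosa [7] introduced premonotone operators, for which the error is proportional to the distance between the two points, and proved their local boundedness in the interior of the domain in finite dimensions. Alizadeh, Hadjisavvas and Roohi [1] extended this to Banach spaces. They also proved a Veselý theorem for maximal σ-monotone operators, assuming that σ is upper semicontinuous and that the closure of the domain is convex. For monotone operators, Phelps [12] pointed out that the nonconvex case was open. Maximal monotone operators whose domain has nonconvex closure were found only recently, by Yang [15] and Boţ [3]. By Rockafellar's theorem, such examples require a nonreflexive space.

We will show that for ε-monotone operators no isomorphic assumption on the space, short of finite dimension, preserves this picture. Every infinite dimensional Banach space can be renormed so that, for each $\varepsilon>0$, it carries a maximal ε-monotone operator which is bounded on bounded sets and whose domain consists of isolated points (Theorem 4.1). Hence convexity of the closure of the domain, and the Veselý theorem at points of the domain, hold for all maximal σ-monotone operators and all equivalent norms exactly when the space is finite dimensional (Corollary 4.2). The renorming cannot be avoided: for ε-monotone operators on a Hilbert space the critical distortion is $\sqrt2$ (Corollary 4.3).

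Section 2 adapts classical arguments to obtain the positive results. Section 3 contains the two tools for the construction, which is carried out in Section 4. The main tool is an infinite family of nonvanishing vector fields, each of which violates monotonicity at its own scale, so that the violations do not add up. Their formal sum defines a continuous functional only on a discrete set. Nonvanishing fields of this general kind go back to Kakutani [9], and the renorming is of the type used by Kottman [10] to produce 2-separated sequences. Obtaining maximality because the missing values lie outside the dual space is also a feature of the linear-quadratic construction in [15].

Throughout, $X$ is a real Banach space. The domain and the graph of $T:X\to2^{X^*}$ are denoted by $D(T)$ and $\operatorname{gr}(T)$. We call $T$ locally bounded at $x$ if $T(V)$ is bounded for some neighborhood $V$ of $x$. For $x\in C\subseteq X$ we put
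$$N_C(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \ \forall y\in C\}.$$
For real $t$ we write $t^+=\max\{t,0\}$ and $[t]=\min\{1,t^+\}$.

## 2. σ-Monotone operators and their domains

**Definition 2.1** ([1]). Let $\sigma:D(T)\to\mathbb R_+$. The operator $T$ is *σ-monotone* if
$$\langle x^*-y^*,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\,\|x-y\|\qquad\forall (x,x^*),(y,y^*)\in\operatorname{gr}(T).$$
It is *maximal σ-monotone* if, in addition, it has no proper extension which is $\sigma'$-monotone for an extension $\sigma'$ of $\sigma$. When $\sigma\equiv\varepsilon$ we speak of *(maximal) ε-monotone* operators.

**Remark 2.2.** (i) In [1, 11] the constant is written $2\varepsilon$.

(ii) An ε-monotone operator is maximal if and only if its graph contains every pair $(x,x^*)$ such that $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for all $(y,y^*)\in\operatorname{gr}(T)$. By Zorn's Lemma, every ε-monotone operator has a maximal ε-monotone extension.

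We will use the following results of [1, Corollary 3.11, Lemma 3.13, Theorem 3.14].

**Theorem 2.3** ([1]). *Let $T$ be maximal σ-monotone.*

(i) *$T$ is locally bounded at each point of $\operatorname{int}D(T)$.*

(ii) *$T(x)+N_{D(T)}(x)\subseteq T(x)$ for all $x\in D(T)$.*

(iii) *Let σ be defined and upper semicontinuous on $\overline{D(T)}$, and let $T$ be locally bounded at $x\in\overline{D(T)}$. Then $x\in D(T)$. If $\overline{D(T)}$ is convex, then $x\in\operatorname{int}D(T)$.*

The next proof follows the pattern of Rockafellar's argument (see [12, Theorem 1.9]). It uses the identity
$$\sum_it_i\langle y_i^*,y_i-\bar y\rangle=\frac12\sum_{i,k}t_it_k\langle y_i^*-y_k^*,y_i-y_k\rangle,\qquad \bar y=\sum_it_iy_i, \tag{1}$$
valid for finitely many pairs $(y_i,y_i^*)$ and weights $t_i\ge0$ with sum 1.

**Proposition 2.4.** *Let $T$ be maximal σ-monotone and let $Y$ be the closed affine hull of $D(T)$. Then $D(T)$ contains the interior of $\operatorname{co}D(T)$ relative to $Y$.*

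*Proof.* After a translation, suppose that $0$ is such an interior point and $0\notin D(T)$. Let $S_j$ be the set of $v\in D(T)$ with $\|v\|\le j$, $\sigma(v)\le j$ and $\|v^*\|\le j$ for some $v^*\in T(v)$. The sets $\overline{\operatorname{co}}\,S_j$ increase and cover a neighborhood of $0$ in $Y$. By Baire's theorem one of them has an interior point $a$, and a later one contains $-ta$ for some $t>0$. Hence some $\overline{\operatorname{co}}\,S_j$ contains a ball of $Y$ with center $0$ and radius $r>0$.

For $(y,y^*)\in\operatorname{gr}(T)$ and $v\in S_j$ we have $\langle y^*,y-v\rangle\ge-2j(\|y\|+j)$. Therefore
$$\langle y^*,y\rangle\ge r\|y^*|_Y\|-2j(\|y\|+j).$$
Put $L=2j+4j^2/r$. If $\|y\|\le r/2$, this inequality gives $\|y^*|_Y\|\le L$. If $\|y\|>r/2$, its right hand side is at least $-L\|y\|$. In both cases
$$\langle y^*,y\rangle\ge-L\|y\|. \tag{2}$$

Fix $m\ge j$. Consider finite families $(y_i,y_i^*)\in\operatorname{gr}(T)$ with $\|y_i^*\|\le m$, and put $c_i=\langle y_i^*,y_i\rangle+\sigma(y_i)\|y_i\|$. Since
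$$\langle y_i^*-y_k^*,y_i-y_k\rangle\ge-\sigma(y_i)\|y_i\|-\sigma(y_k)\|y_k\|,$$
identity (1) and homogeneity give $\sum t_ic_i\ge-m\|\sum t_iy_i\|$ for all $t_i\ge0$. So the function
$$v\mapsto\inf\Big\{\sum t_ic_i+m\Big\|v-\sum t_iy_i\Big\|\Big\},$$
where the infimum is over all such families and weights, is sublinear on $Y$ and lies between $-m\|v\|$ and $m\|v\|$. A linear minorant $x_m^*\in Y^*$ satisfies
$$\langle x_m^*,y\rangle\le\langle y^*,y\rangle+\sigma(y)\|y\|\qquad\text{if }(y,y^*)\in\operatorname{gr}(T),\ \|y^*\|\le m.$$
In particular $x_m^*\le2j^2$ on $S_j$, so $\|x_m^*\|\le2j^2/r$.

Let $x^*\in X^*$ extend a weak\* cluster point of $(x_m^*)$. Together with (2) we get
$$\langle y^*-x^*,y\rangle\ge-\min\{\sigma(y),L+\|x^*\|\}\,\|y\|\qquad\forall(y,y^*)\in\operatorname{gr}(T).$$
Thus $(0,x^*)$ can be added to the graph, with $\sigma(0)=L+\|x^*\|$. This contradicts maximality. □

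**Corollary 2.5.** *Let $T$ be maximal σ-monotone, and suppose that $\dim X<\infty$ or $\operatorname{int}\operatorname{co}D(T)\ne\emptyset$. Then $\overline{D(T)}$ is convex, and every $x\in D(T)$ for which $T(x)$ is bounded belongs to $\operatorname{int}D(T)$.*

*Proof.* In both cases the relative interior of $\operatorname{co}D(T)$ is dense in $\operatorname{co}D(T)$, which gives the first assertion. If $T(x)$ is bounded, then $N_{D(T)}(x)=\{0\}$ by Theorem 2.3(ii). The separation theorem gives $x\in\operatorname{int}\operatorname{co}D(T)$, and this open set lies in $D(T)$. □

**Proposition 2.6.** *Let $(H,|\cdot|)$ be a Hilbert space, and let $\|\cdot\|$ be a norm with $|\cdot|\le\|\cdot\|\le\lambda|\cdot|$, where $\lambda<\sqrt2$. If $T$ is maximal ε-monotone on $(H,\|\cdot\|)$, then $\overline{D(T)}$ is convex.*

*Proof.* Otherwise we may assume that $0\in\operatorname{co}D(T)$ and $\|y\|\ge d>0$ on $D(T)$. Put $\delta=d(1-\lambda/\sqrt2)$. Take $y_i\in D(T)$ and weights $t_i\ge0$ with sum 1, and set $\hat y_i=y_i/\|y_i\|$. Then
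$$\|y_i-y_k\|\le\|y_i\|+\|y_k\|-2d+d\|\hat y_i-\hat y_k\|,$$
$$\sum_{i,k}t_it_k\|\hat y_i-\hat y_k\|\le\lambda\Big(\sum_{i,k}t_it_k|\hat y_i-\hat y_k|^2\Big)^{1/2}\le\lambda\sqrt2 .$$
So for $y_i^*\in T(y_i)$, identity (1) gives
$$\sum_it_i\big(\langle y_i^*,y_i-\bar y\rangle+\varepsilon(\|y_i\|-\delta)\big)\ge0. \tag{3}$$

Identify $H^*$ with $H$. For $\rho>0$ consider the system
$$\langle y^*+\rho x,y-x\rangle+\varepsilon(\|y\|-\delta)\ge0,\qquad(y,y^*)\in\operatorname{gr}(T). \tag{4}$$
Each left hand side is concave in $x$. By (3), every convex combination of these inequalities holds at $x=\bar y$. The minimax theorem on $\operatorname{co}\{y_i\}$ shows that every finite subsystem is solvable. Each inequality defines a closed ball of $(H,|\cdot|)$, so by weak compactness (4) has a solution $x_\rho$.

Averaging (4) over a fixed finite family with $\bar y=0$ gives $\rho|x_\rho|^2\le C(1+|x_\rho|)$, with $C$ independent of $\rho$. Hence $\|x_\rho\|\le\delta$ for large $\rho$. Then $\|y\|-\delta\le\|y-x_\rho\|$, and (4) yields $-\rho x_\rho\in T(x_\rho)$. This is impossible, because $\delta<d$. □

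## 3. Two auxiliary constructions

From now on $|\cdot|$ denotes the original norm of $X$ and its dual norms. The first lemma provides coordinates in an arbitrary space. Its conditions are one-sided, which is why no separable quotient of $X$ is required.

**Lemma 3.1.** *Let $\dim X=\infty$. There are a weak\* null sequence $(f_n)$ in the unit ball of $X^*$ and a bounded sequence $(v_n)$ in $X$, biorthogonal to it, with the following properties.*

(i) *Every $x\in X$ is a limit of points $x'$ such that $f_n(x')\ge\min\{f_n(x),0\}$ for all $n$, and $f_n(x')\ge0$ for all large $n$.*

(ii) *For every infinite $I\subseteq\mathbb N$,*
$$\sup\Big\{\sum_{n\in I}f_n(v):|v|\le1,\ f_n(v)\ge0\ \ \forall n\Big\}=\infty .$$

*Proof.* By rescaling, it suffices to find a bounded sequence $(f_n)$ with the remaining properties.

*Case 1: $X^*$ has an infinite dimensional reflexive subspace $E$.* We may assume that $E$ has a normalized basis $(f_n)$. The coordinate functionals $(g_n)$ form a bounded basis of $E^*$, and both sequences are weakly null. The restriction map $Q:X\to E^*$ is onto, since its adjoint is the inclusion of $E$ in $X^*$. Hence there is $C$ such that each $g\in E^*$ has a preimage of norm at most $C|g|$. Let $v_n$ be such a preimage of $g_n$.

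We have $Qx=\sum f_n(x)g_n$. Subtracting from $x$ a small preimage of a tail of this series proves (i). By Mazur's theorem there are convex combinations of $\{g_n:n\in I\}$ of arbitrarily small norm. Taking small preimages and normalizing them proves (ii).

*Case 2: some weak\* null sequence $(\varphi_m)$ is not weakly null.* After passing to a subsequence and rescaling, $x^{**}(\varphi_m)=1$ for some $x^{**}\in X^{**}$ and all $m$. We construct a triangular system in the manner of James [8]: elements $f_n\in X^*$ and $s_n\in X$ with
$$x^{**}(f_n)=1,\qquad |s_n|\le|x^{**}|+1,\qquad f_l(s_n)=\begin{cases}1&\text{if }l\le n,\\0&\text{if }l>n.\end{cases}$$
Suppose that the first $n-1$ pairs have been chosen. Let $\psi_m$ be the unique element of $\operatorname{span}\{f_1,\dots,f_{n-1}\}$ that agrees with $\varphi_m$ at $s_1,\dots,s_{n-1}$. Then $|\psi_m|\to0$. Put
$$f_n=\frac{\varphi_m-\psi_m}{1-x^{**}(\psi_m)},$$
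with $m\ge n$ so large that $|f_n-\varphi_m|\le1/n$. Helly's lemma provides $s_n$.

The sequence $(f_n)$ is weak\* null, and $v_n=s_n-s_{n-1}$, with $s_0=0$, is biorthogonal to it. The vectors $s_n$ prove (ii). For (i), given $x$ and $\delta>0$, choose $N_0<N_1<\cdots$ with $|f_n(x)|\le\delta2^{-m}$ for $n>N_{m-1}$. Then take $x'=x+\delta\sum_{m\ge1}2^{-m}s_{N_m}$.

We recall why these two cases are exhaustive. Suppose that $X$ is not reflexive and that Case 2 fails. Then $X^*$ is weakly sequentially complete and nonreflexive, so it contains $\ell_1$ by Rosenthal's theorem. No weak\* null sequence is equivalent to the unit basis of $\ell_1$. By a theorem of Hagler and Johnson ([6]; see [4, Chapter XII]), these two facts imply that $X$ contains $\ell_1$. A surjection $\ell_1\to\ell_2$ is 2-summing by Grothendieck's theorem, and hence extends to $X$ (see [5]). The adjoint of the extension embeds $\ell_2$ in $X^*$, so Case 1 holds. □

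The second lemma selects, in a continuous way, infinitely many places where a null sequence is very small.

**Lemma 3.2.** *Let $0<\rho_k\le4^{-k}$. There are functions $h_k:c_0\to(0,\rho_k]$, $\nu_k:c_0\to\mathbb N$ and $a^k_n:c_0\to[0,1]$, for $k,n\ge1$, such that $a_n^k$ is $3\cdot2^n$-Lipschitz and the following hold at every $\xi\in c_0$.*

(i) *$\sum_na_n^k=1$, and $a^k_n=0$ unless $n\in\{\nu_k,\nu_k+1\}$.*

(ii) *$2^{-n}<h_k$ and $|\xi_n|<h_k$ for all $n\ge\nu_k$.*

(iii) *$\nu_1\ge3$ and $\nu_{k+1}>3\nu_k$.*

(iv) *For every $d\ge0$,*
$$\sum_k\min\{d,2h_k\}\,\min\{1,9\cdot2^{\nu_k}d\}\le3d.$$

*Proof.* Put $\tau_n(\xi)=\sup_{j\ge n}|\xi_j|$ and $h_1\equiv\rho_1$. Given a positive 1-Lipschitz function $h_k$, define
$$b_0=0,\qquad b_n=[\,2^n(h_k-\tau_n)-1\,],\qquad a_n^k=b_n-b_{n-1},\qquad h_{k+1}=\rho_{k+1}\sum_n8^{-n}a_n^k .$$
Since $\tau_n\to0$, there is a first $n$ with $b_n>0$; call it $\nu_k$. If $b_n>0$, then $h_k-\tau_{n+1}\ge h_k-\tau_n>2^{-n}$, and so $b_{n+1}=1$. This proves (i) and (ii).

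The function $b_n$ is $2^{n+1}$-Lipschitz, which gives the stated constant for $a_n^k$. Thus $h_{k+1}$ is positive and has Lipschitz constant at most $\sum_n3\cdot4^{-n}=1$, and the induction continues. Moreover,
$$2^{-\nu_{k+1}}<h_{k+1}\le8^{-\nu_k}<h_k^3\le h_k/4.$$
Together with $2^{-\nu_1}<1/4$, this proves (iii).

In (iv) let $d>0$. The terms with $2h_k\le d$ add up to at most $4d/3$. If $2h_{k+1}>d$, then $d<2\cdot8^{-\nu_k}$, and the $k$-th term is at most $18\cdot4^{-\nu_k}d$. By (iii), these terms add up to at most $3d/8$. At most one term remains, and it does not exceed $d$. □

## 4. Local boundedness on a discrete domain

**Theorem 4.1.** *Every infinite dimensional Banach space $X$ has an equivalent norm with the following property. For every $\varepsilon>0$ there is a maximal ε-monotone operator $T:X\to2^{X^*}$ which maps bounded sets to bounded sets, and whose domain is infinite, closed and discrete.*

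*Proof.* It suffices to treat $\varepsilon=1$ and then multiply the operator by $\varepsilon$.

*Step 1: The norm.* Split the system of Lemma 3.1 into two:
$$e_n^*=f_{2n},\qquad e_n=v_{2n},\qquad u_i^*=f_{2i-1},\qquad u_i=v_{2i-1}.$$
Properties (i) and (ii) of that lemma pass to $(e_n^*)$. In particular,
$$X_+=\{x\in X:e_n^*(x)\ge0\text{ for all large }n\}$$
is dense. Put $M=\sup|v_n|$ and $\xi(x)=(e_n^*(x))_n\in c_0$.

Let $W$ be the closed span of the $u_i$. Choose a sequence $(g_j)$ in the unit ball of $X^*$ that separates the points of $W$, and define
$$p(x)=\operatorname{dist}(x,W)+\sum_j2^{-j}|g_j(x)|,\qquad U(x)=\sup_{i,l}\big(u_i^*(x)-u_l^*(x)\big).$$
Then $p$ is a norm, with
$$\|\xi(x)\|_\infty\le\operatorname{dist}(x,W)\le p(x)\le2|x|.$$
The function $U$ is a continuous seminorm, and $|u_i^*(x)|\le U(x)$ because $(u_i^*)$ is weak\* null.

Bounded subsets of $W$ are totally bounded for $p$. So for each $s\in\mathbb N$ there is a set $I_s$ of $s^2$ indices such that $p(u_i-u_l)\le s^{-2}$ for $i,l\in I_s$. Put
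$$z_{s,i}=s\Big(u_i-\frac1{s^2}\sum_{l\in I_s}u_l\Big)\in W,\qquad i\in I_s .$$
Fix $\kappa\in(0,1]$, and fix $c>0$ such that $c|z_{s,i}|\le s$ for all $s$ and $i$; for instance $c=1/(2M)$. The required equivalent norm is
$$\|x\|=\max\{c|x|,\ U(x)+8\kappa p(x)\}. \tag{5}$$
Since $U(z_{s,i})\le s$, we have
$$\sum_{i\in I_s}z_{s,i}=0,\qquad u_i^*(z_{s,i})=s-\frac1s,\qquad p(z_{s,i})\le\frac1s,\qquad\|z_{s,i}\|\le s+\frac8s . \tag{6}$$

*Step 2: The domain.* Let $\pi:X\to X/W$ be the quotient map, where $X/W$ carries the quotient norm of $|\cdot|$. By the Bartle–Graves theorem [2], $\pi$ has a continuous right inverse $\ell$. Let $F_1\subseteq F_2\subseteq\cdots$ be nonempty finite sets whose union is dense in $W$. Put
$$X_s=\{x\in X:e_s^*(x)=-1/s,\ \ e_n^*(x)\ge0\text{ for }n>s\}.$$
Note that $X_s+W=X_s$. Let $\Gamma_s$ be a maximal subset of $\pi(X_s)$ with mutual distances at least $4^{-s}$. Define
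$$D_s=\big\{y=\ell(\gamma)+f+z_{s,i}:\ \gamma\in\Gamma_s,\ f\in F_s,\ i\in I_s,\ |y|\ge s/2\big\},\qquad D=\bigcup_sD_s .$$
Then $D_s\subseteq X_s$, and $D_s$ is infinite because $\pi(X_s)$ is unbounded.

Two points of $D_s$ either have $p$-distance at least $4^{-s}$, or have the same $\gamma$. In the latter case their difference lies in a finite set depending only on $s$. If $s'<s$, the functional $e_s^*$ shows that the $p$-distance between $D_{s'}$ and $D_s$ is at least $1/s$. Hence there are numbers $1\ge r_1\ge r_2\ge\cdots>0$, tending to $0$, such that
$$p(y-y')\ge2r_k\qquad\text{for distinct }y,y'\in D_1\cup\dots\cup D_{k+1}. \tag{7}$$
A bounded set meets only finitely many $D_s$. Thus $D$ is closed and discrete.

Define
$$\chi_k(x)=\min\{1,\ r_k^{-1}\operatorname{dist}_p(x,D_1\cup\dots\cup D_k)\}.$$
We claim that
$$x\notin D\ \Longrightarrow\ \chi_k(x)=1\text{ for infinitely many }k. \tag{8}$$
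Indeed, suppose that for all large $k$ there is $y_k\in D_1\cup\dots\cup D_k$ with $p(x-y_k)<r_k$. By (7), the sequence $(y_k)$ is eventually constant. Since $p$ is a norm, its constant value is $x$.

*Step 3: The operator.* Apply Lemma 3.2 with $\rho_k=4^{-k}r_k$, and put
$$\alpha_n(x)=\max\Big\{[-2^ne_n^*(x)],\ \sum_k\chi_k(x)\,a_n^k(\xi(x))\Big\}.$$
By parts (i) and (iii) of that lemma, at most one term of the sum is nonzero, and only indices $k<n$ can contribute. So $\alpha_n$ takes values in $[0,1]$ and is $p$-continuous. By (8),
$$x\notin D\ \Longrightarrow\ \alpha_n(x)\ge\tfrac12\text{ for infinitely many }n. \tag{9}$$
If $y\in D_s$, then $\chi_k(y)=0$ for $k\ge s$ and $e_n^*(y)\ge0$ for $n>s$. Therefore
$$Ay=-\sum_n\alpha_n(y)\,e_n^*$$
is a finite sum, and $|Ay|\le2s$. We now show that
$$\langle Ax-Ay,x-y\rangle\ge-8p(x-y)\qquad\forall x,y\in D. \tag{10}$$

Write $\xi=\xi(x)$, $\zeta=\xi(y)$ and $d=p(x-y)$, and evaluate $h_k$ and $\nu_k$ at $\xi$. Let $J$ be the set of $n$ with $\alpha_n(x)>\alpha_n(y)$ and $\xi_n>\zeta_n$. For $n\in J$,
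$$[-2^n\xi_n]\le[-2^n\zeta_n]\le\alpha_n(y)<\alpha_n(x)\le1 .$$
It follows that $\zeta_n>-2^{-n}$, and that $\alpha_n(x)=\chi_k(x)a_n^k(\xi)$ for some $k$ with $n\in\{\nu_k,\nu_k+1\}$. By Lemma 3.2(ii),
$$0<\xi_n-\zeta_n\le\min\{d,2h_k\}.$$
Since $\alpha_n(y)\ge\chi_k(y)a_n^k(\zeta)$, we also have
$$\alpha_n(x)-\alpha_n(y)\le\big(a_n^k(\xi)-a_n^k(\zeta)\big)^++a_n^k(\xi)\,\frac d{r_k}.$$
Summed over $n\in\{\nu_k,\nu_k+1\}$, the right hand side is at most $\min\{1,9\cdot2^{\nu_k}d\}+d/r_k$. So Lemma 3.2(iv) gives
$$\sum_{n\in J}\big(\alpha_n(x)-\alpha_n(y)\big)(\xi_n-\zeta_n)\le3d+d\sum_k\frac{2h_k}{r_k}\le4d .$$
Interchanging $x$ and $y$ gives the same bound for the indices at which both factors are negative. This proves (10).

Set
$$G=\{(y,\ \kappa Ay-u_i^*):y\in D,\ i\in\mathbb N\}.$$
By (5), (10) and the definition of $U$, this is the graph of a 1-monotone operator. Let $T$ be a maximal 1-monotone extension of it. It remains to show that $D(T)=D$ and to bound the values of $T$.

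*Step 4: An approximation property of $D$.* Let $w\in X$. We claim that there are $s_j\to\infty$ and $w_j\to w$ such that, for large $j$, the points $y_{j,i}=w_j+z_{s_j,i}$, $i\in I_{s_j}$, belong to $D_{s_j}$, and
$$\limsup_{j\to\infty}\ \max_{i\in I_{s_j}}\ \langle Ay_{j,i},w_j-w\rangle\le0. \tag{11}$$

Write $\omega=\xi(w)$, fix $j$, and put $\theta=4^{-j}$. By Lemma 3.1(i) there is $w'\in X_+$ with $|w'-w|\le\theta$ and $e_n^*(w')\ge\min\{\omega_n,0\}$ for all $n$. Choose $s=s_j>j$ so large that $e_n^*(w')\ge0$ for $n\ge s$ and $e_s^*(w')+1/s\le\theta$. Then choose $q>s$ such that $|\omega_n|\le s^{-2}$ for $n>q$. The point
$$w''=w'-\big(e_s^*(w')+1/s\big)e_s+\theta e_q$$
belongs to $X_s$, and $|w''-w|\le(1+2M)\theta$.

Take $\gamma_j\in\Gamma_s$ within $4^{-s}$ of $\pi w''$. Put $w_j=\ell(\gamma_j)+f$, where $f$ is a point of $F_s$ nearest to $w-\ell(\pi w)\in W$. Since $\gamma_j\to\pi w$, we have $w_j\to w$. By (6), $|z_{s,i}|\ge s-1/s$, so $y_{j,i}\in D_s$ for large $j$.

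Let $\eta=\xi(w_j)=\xi(y_{j,i})$. Then $\|\eta-\xi(w'')\|_\infty\le4^{-s}\le\theta/4$. Hence $\|\eta-\omega\|_\infty\le3\theta$ and $\eta_q\ge3\theta/4$. Also $\eta_n\ge0$ for $n>s$. By the definition of $A$,
$$\langle Ay_{j,i},w_j-w\rangle\le\sum_{n\le s}[-2^n\eta_n]\,(\omega_n-\eta_n)^++\sum_{k<s}\sum_na_n^k(\eta)\,(\omega_n-\eta_n)^+ . \tag{12}$$

In the first sum, the term $n=s$ is at most $3\theta$. Let $n<s$. If $e_n^*(w')<0$, then $e_n^*(w')\ge\omega_n$, so $(\omega_n-\eta_n)^+\le4^{-s}$. If $e_n^*(w')\ge0$, then $[-2^n\eta_n]\le2^n4^{-s}$. Both factors are at most 1, so in either case the term is at most $2^n4^{-s}$.

In the second sum, each $k\le j$ contributes at most $3\theta$. If $k>j$, then $h_k(\eta)\le\theta/4<\eta_q$, and Lemma 3.2(ii) forces $\nu_k(\eta)>q$. Such a $k$ contributes at most $s^{-2}$.

Altogether, the right hand side of (12) is at most $3(j+1)4^{-j}+2^{-s}+1/s$. This proves (11).

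*Step 5: The maximal extension.* Let $(x,x^*)\in\operatorname{gr}(T)$. Take $v\in X_+$, and any $N$ such that $e_n^*(v)\ge0$ for $n>N$. We will prove that
$$\langle x^*,v\rangle+\kappa\sum_{n\le N}\alpha_n(x)\,e_n^*(v)\le2\|v\|. \tag{13}$$

Fix $t>0$ and apply Step 4 to $w=x+tv$. For large $j$ and $i\in I_{s_j}$, the 1-monotonicity of $T$ gives
$$\langle x^*-\kappa Ay_{j,i}+u_i^*,\ y_{j,i}-x\rangle\le\|y_{j,i}-x\|.$$
By (6),
$$\|y_{j,i}-x\|-u_i^*(y_{j,i}-x)\le2\|w_j-x\|+\frac9{s_j}.$$
The functionals $Ay_{j,i}$ vanish on $W$, and the average of the points $y_{j,i}$ is $w_j$. Averaging over $i$, we obtain
$$\langle x^*,w_j-x\rangle\le\kappa\max_i\langle Ay_{j,i},w_j-x\rangle+2\|w_j-x\|+\frac9{s_j}.$$
By the choice of $N$,
$$\langle Ay_{j,i},w_j-x\rangle\le\langle Ay_{j,i},w_j-w\rangle-t\sum_{n\le N}\alpha_n(y_{j,i})\,e_n^*(v).$$
Now $\max_ip(y_{j,i}-w)\to0$, and each $\alpha_n$ is $p$-continuous. Let $j\to\infty$, use (11), and divide by $t$. We get (13) with $\alpha_n(x+tv)$ in place of $\alpha_n(x)$. Letting $t\downarrow0$ proves (13).

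Suppose that $x\notin D$. By (9), the set $I=\{n:\alpha_n(x)\ge1/2\}$ is infinite. For every $v$ with $e_n^*(v)\ge0$ for all $n$, inequality (13) gives
$$\frac\kappa2\sum_{n\in I}e_n^*(v)\le2\|v\|-\langle x^*,v\rangle .$$
The right hand side is bounded for $|v|\le1$, contrary to Lemma 3.1(ii). Hence $D(T)=D$.

Finally, let $x\in D_s$. For large $N$, inequality (13) reads $\langle x^*-\kappa Ax,v\rangle\le2\|v\|$. Since $X_+$ is dense, $\|x^*-\kappa Ax\|\le2$. As $|Ax|\le2s$, the set $T(D_s)$ is bounded. A bounded set meets only finitely many $D_s$, so its image is bounded. □

Combining the theorem with Section 2, we obtain two characterizations.

**Corollary 4.2.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is finite dimensional.*

(ii) *For every equivalent norm and every maximal σ-monotone $T$, the set $\overline{D(T)}$ is convex.*

(iii) *For every equivalent norm and every maximal σ-monotone $T$, each point of $D(T)$ at which $T$ is locally bounded lies in $\operatorname{int}D(T)$.*

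(iv) *For every equivalent norm and every $\varepsilon>0$, each maximal ε-monotone operator which is locally bounded at all points of $X$ has domain $X$.*

*Proof.* By Corollary 2.5, (i) implies (ii) and (iii). Under (i), the domain of an operator as in (iv) is nonempty, open by (iii), and closed by Theorem 2.3(iii), so it equals $X$. If $\dim X=\infty$, the operator of Theorem 4.1 violates (ii), (iii) and (iv). □

**Corollary 4.3.** *Let $(H,|\cdot|)$ be an infinite dimensional Hilbert space, and consider norms with $|\cdot|\le\|\cdot\|\le\lambda|\cdot|$.*

(i) *If $\lambda<\sqrt2$, then for every such norm and every maximal ε-monotone $T$, the set $\overline{D(T)}$ is convex, and $T$ is locally bounded at $x\in\overline{D(T)}$ if and only if $x\in\operatorname{int}D(T)$.*

(ii) *If $\lambda>\sqrt2$, then some such norm satisfies the conclusion of Theorem 4.1.*

*Proof.* Part (i) follows from Proposition 2.6 and Theorem 2.3. For (ii), Case 1 of Lemma 3.1 allows us to take $f_n=v_n$ orthonormal. Then $|z_{s,i}|\le s$, so we may use $c=1$. Since $U\le\sqrt2\,|\cdot|$, the norm (5) satisfies
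$$|\cdot|\le\|\cdot\|\le(\sqrt2+16\kappa)\,|\cdot|.$$
It remains to choose $\kappa$ small. □

**Remark 4.4.** The case $\lambda=\sqrt2$ is not decided here. Theorem 4.1 is false for $\varepsilon=0$, since reflexive spaces admit no such monotone operator, and it does not address Phelps's question about monotone operators.
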